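\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mo}{M^{(orth)}}

\title{A Superlogarithmic Speedup for Computing $\eps$-Copies of Fourier Blocks on Certain Graphs of Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be an orthogonal matrix of high entropy. Ailon and Yehuda (2016) conjectured that an almost orthogonal computation of $\Id+\eps F$ can beat the FFT by a factor of at most $O(\log \eps^{-1})$. They proved this for symmetric $F$, and the skew-symmetric case is open. We study the version of the problem in which rotations must follow the edges of a graph, and distance in the graph takes the place of entropy. Their lower bounds have analogues on every graph, and so does the $\sqrt\eps$ bound of Ailon (2026). We show that the analogue of the conjecture is false. For every $\eps$ we construct graphs of degree three, and skew-symmetric direct sums $F$ of Walsh-Hadamard blocks, for which the normalized matrix $\Id+\eps F$ is computed exactly, by rotations alone, $2^{\Omega(\sqrt{\log \eps^{-1}})}$ times faster than the distance bound for $F$. This exceeds every power of $\log\eps^{-1}$. If signs are changed to make $F$ symmetric, the speedup available to $(1+O(\eps))$-well conditioned algorithms is only a constant. The original conjecture, with unrestricted rotations, remains open. Our result shows that it cannot be proved from distances alone.
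\end{abstract}

\section{Introduction}

The normalized Walsh-Hadamard matrix $H$ of order $L=2^t$ has entries $L^{-1/2}(-1)^{\langle i,j\rangle}$, where $i,j\in\{0,1\}^t$. It is the Fourier transform of the group $(\Z/2\Z)^t$, and it is symmetric and orthogonal. Like the DFT \cite{CT}, it can be computed with $O(L\log L)$ planar rotations.

Whether this is optimal depends on the model. Ailon \cite{Ail13} proved that it is optimal for rotations, using the entropy $\Phi(F)=-\sum_{i,j}F_{i,j}^2\log F_{i,j}^2$, and later extended the bound to well conditioned algorithms \cite{Ail16}. With unrestricted coefficients the FFT can be beaten \cite{OAI}. The complexity of a transform of order $n$ is then $\Theta(n\sqrt{\log n})$, by a lower bound of OpenAI and an upper bound of Alman (see \cite[Section 14.3]{Ye} for an account).

Ailon and Yehuda \cite{AY} asked what happens when the transform is present only at a small amplitude, as in $M=\Id+\eps F$. For orthogonal $F$ with $\Phi(F)=\Omega(n\log n)$, they showed that a $(1+O(\eps))$-well conditioned algorithm needs $\Omega(\eps n\log n)$ steps. For symmetric $F$ they improved this to
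\begin{equation}\label{eq:conj}
\Omega\left(\frac{n\log n}{\log\eps^{-1}}\right),
\end{equation}
and they conjectured that symmetry is unnecessary \cite[Conjecture 1.5]{AY}. They singled out the skew-symmetric case, in which
$$\Mo=\frac{\Id+\eps F}{\sqrt{1+\eps^2}}=\cos\theta\cdot \Id+\sin\theta\cdot F,\qquad \theta=\arctan\eps,$$
is orthogonal, and one asks for its word length in planar rotations. Recently Ailon \cite{Ail26} obtained a bound of $\Omega(\sqrt\eps\, n\log n)$ when $F$ is a \emph{Fourier block}, by which we mean a matrix $\left(\begin{smallmatrix}0&H\\-H&0\end{smallmatrix}\right)$. He again proposed (\ref{eq:conj}) as the true order, as long as it exceeds $n\sqrt{\log n}$.

These $\eps$-dependent bounds exploit the fact that the mass of $F$ has a long way to travel. In any algorithm, at most $2^k$ inputs reach a given output through $k$ or fewer rotations. Hence almost every entry of a Fourier matrix must be assembled from paths of length $\Omega(\log n)$. This paper asks how much can be deduced from the length of the paths.

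\subsection{Computational Model and the Distance Method}

We use the model of \cite{AY}. An algorithm is a sequence of real $n\times n$ matrices $\Id=M^{(0)},\dots,M^{(m)}$. Each step either applies a planar rotation to two rows, or multiplies one row by a nonzero constant. The algorithm is \emph{$\kappa$-well conditioned} if every $M^{(t)}$ has condition number at most $\kappa$. It is in the \emph{orthogonal model} if it uses rotations only. Logarithms are to base $2$, $\|\cdot\|$ is the spectral norm, and $[A,B]$ and $[A;B]$ denote horizontal and vertical stacking.

Let $G$ be a connected graph on the $n$ coordinates, with distance function $d_G$. An algorithm \emph{runs on $G$} if each of its rotations acts on the two ends of an edge. The complete graph gives the original model. The following property replaces high entropy, with $\ell$ in the role of $\log n$.

\begin{defn}
Let $\ell\geq1$ be an integer. An orthogonal matrix $F$ is \emph{$\ell$-far} in $G$ if $F_{i,j}=0$ whenever $d_G(i,j)<\ell$.
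\end{defn}

The quasi-entropy of \cite{Ail16,AY} weights each number $(MA)_{i,j}(M^{-T}B)_{i,j}$ by a logarithm, where $A,B$ are fixed matrices. We weight it by a distance. Let $x(M)$ be an array of this form, or a fixed linear combination of such arrays, and put
$$\Psi(M)=\sum_{i,j}\min\{d_G(i,j),\ell\}\cdot x_{i,j}(M).$$

\begin{lem}\label{lem:pot}
Suppose an algorithm runs on $G$, and $\sum_j|x_{i,j}(M^{(t)})|\leq\sigma$ for all $i$ and $t$. Then a constant gate does not change $\Psi$, and a rotation changes it by at most $2\sigma$.
\end{lem}

\begin{proof}
A constant gate does not change $x$. A rotation on the edge $\{i,i'\}$ affects only these two rows of $x$, and it preserves $x_{i,j}+x_{i',j}$ for each $j$. The weights of $x_{i,j}$ and $x_{i',j}$ differ by at most $1$. So $\Psi$ changes by at most $\sum_j|x_{i,j}(M^{(t)})-x_{i,j}(M^{(t-1)})|\leq2\sigma$.
\end{proof}

\subsection{Our Contribution}

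We first record that the known arguments work on every graph. Part (a) below corresponds to \cite{Ail16}, parts (b) and (c) to Claim 1.3 and Theorem 1.4 of \cite{AY}, and part (d) to \cite{Ail26}. The proofs are adaptations of theirs.

\begin{claim}\label{theclaim}
Let $F$ be $\ell$-far in $G$, and let $0<\eps<1$. A $\kappa$-well conditioned algorithm that runs on $G$ needs
\begin{enumerate}
\item[(a)] at least $n\ell/(2\kappa)$ rotations to compute $F$;
\item[(b)] at least $\eps n\ell/(4\kappa)$ rotations to compute $\Id+\eps F$;
\item[(c)] at least $\eps n\ell/(2(\kappa-1))$ rotations to compute $\Id+\eps F$, if $F$ is symmetric;
\item[(d)] $\Omega(\sqrt\eps\,n\ell)$ rotations to compute $\Mo$, if $F$ is skew-symmetric and the algorithm is in the orthogonal model.
\end{enumerate}
\end{claim}

The analogue of the conjecture would improve (d) to $\Omega(n\ell/\log\eps^{-1})$. Our main result refutes this, even if the logarithm is raised to an arbitrary power.

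\begin{thm}\label{mainthm}
Fix $0<\eps<1$. For infinitely many $n$ there are a connected graph $G$ on $n$ vertices with maximum degree three, an integer $\ell=\Theta(\log^3n)$, and a skew-symmetric orthogonal matrix $F$, with the following properties.
\begin{enumerate}
\item[(i)] $F$ is $\ell$-far in $G$. It is a direct sum of Fourier blocks, and $\Phi(F)=(1-o(1))\,n\log n$.
\item[(ii)] $\Mo$ is computed exactly on $G$, in the orthogonal model, by at most
$$256\cdot 2^{-\frac1{19}\sqrt{\log\eps^{-1}}}\cdot n\ell$$
rotations.
\end{enumerate}
\end{thm}

The algorithm works in place, with no extra coordinates. We have not optimized the constants, and the smallest $n$ for which the construction works grows extremely fast as $\eps\to0$.

\subsection{Justification for Restricting Rotations to a Graph}

\subsubsection*{Reason 1: Symmetry makes a real difference}

It was not clear in \cite{AY} whether the symmetry assumption reflects the problem or only the proof. On graphs it reflects the problem. Take $G$ and $F$ from Theorem~\ref{mainthm}, and obtain a symmetric matrix $F^+$ by replacing $-H$ with $H$ in every block. The entries of $F$ and $F^+$ have the same absolute values. By Claim~\ref{theclaim}(c), a $(1+O(\eps))$-well conditioned algorithm on $G$ needs $\Omega(n\ell)$ steps for $\Id+\eps F^+$. For $\Id+\eps F$, the rotations of Theorem~\ref{mainthm} followed by $n$ constant gates suffice, with condition number at most $\sqrt{1+\eps^2}$.

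\subsubsection*{Reason 2: What a proof of the conjecture must use}

The algorithm of Theorem~\ref{mainthm} is also an ordinary sequence of planar rotations. In it, every path from an input $j$ to an output $i$ with $F_{i,j}\neq0$ visits at least $\ell$ rotations. This stays true if paths may run backwards, or return from the outputs to the inputs as they do in \cite{Ail26}. So a general lower bound of the form $\gamma(\eps)\,n\ell$, in terms of the path length $\ell$, must have
$$\gamma(\eps)\leq 2^{-\Omega(\sqrt{\log\eps^{-1}})}\qquad\text{as }\eps\to0 .$$
A proof of (\ref{eq:conj}) has to use more about the Fourier matrix than the fact that its paths are long. This restriction does not concern the $\Omega(n\sqrt{\log n})$ bound, which is specific to the matrix.

\subsection{Proof of Claim~\ref{theclaim}}

For (a)--(c) we apply Lemma~\ref{lem:pot}. In each case $x(\Id)$ is diagonal, so $\Psi(\Id)=0$, and the value of $\sigma$ comes from the Cauchy-Schwarz inequality.

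(a) Take $x_{i,j}=M_{i,j}(M^{-T})_{i,j}$. Then $\sigma=\kappa$ and $\Psi(F)=n\ell$.

(b) Take $x_{i,j}=M_{i,j}(M^{-T}B)_{i,j}$ with $B=(\Id+\eps F)^TF$. Then $\sigma=2\kappa$. At the target, $x_{i,j}=\eps F_{i,j}^2$ for $i\neq j$, so $\Psi=\eps n\ell$.

(c) As in \cite{AY}, take $x_{i,j}=M_{i,j}(M^{-T}F)_{i,j}-(MF)_{i,j}(M^{-T})_{i,j}$. This array is unchanged when $M$ is rescaled, so assume that the singular values of $M$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\Delta=M^{-T}-M$ has norm at most $\kappa^{1/2}-\kappa^{-1/2}$, and
$$x_{i,j}=M_{i,j}(\Delta F)_{i,j}-(MF)_{i,j}\Delta_{i,j}.$$
We may therefore take $\sigma=2(\kappa-1)$. At the target we have $M^{-T}=(\Id-\eps F)/(1-\eps^2)$, so $x_{i,j}=2\eps F_{i,j}^2/(1-\eps^2)$ for $i\neq j$. Hence $\Psi\geq2\eps n\ell$.

Part (d) is proved in Appendix~\ref{sec:sqrt}.

\subsection{Proof of Theorem~\ref{mainthm}}

The main task is to carry many numbers over a long distance while doing little actual transport. We use two operations. \emph{Shortening} divides the length of all wires by three, but increases their number. \emph{Thinning} brings their number back down, and keeps their length. Each operation makes an error of small rank, which is corrected over a few long wires. Each also multiplies the norms involved by a factor that does not depend on how many rounds have already been performed. This is the source of the speedup: a saving of $2^J$ takes $O(J)$ rounds, each costing a factor of $2^{O(J)}$ in amplitude.

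Several ingredients have precedents. Low rank matrices whose off-diagonal support offers no short route between matching rows and columns were constructed by Haviv \cite{Hav} and by Golovnev and Haviv \cite{GH}. Replacing each wire by a gadget without creating shortcuts is the gap amplification method of Braverman, Garg and Schvartzman \cite{BGS}. Linear coding is now known to beat routing in undirected networks \cite{ZLL}, even by a logarithmic factor \cite{Gap}. The first of these works also writes the identity as the all-ones matrix minus its off-diagonal part, and the second corrects a low rank error through a hub. Product index sets and commutators are used to speed up sparse matrices in Alman's construction, as presented in \cite[Lemma 15.2]{Ye}. To our knowledge, thinning in the maximum metric (Lemma~\ref{lem:thin}) and the resulting bound on the amplitude are new.

\subsubsection*{Placed matrices}

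Let $(X,d)$ be a finite metric space of diameter at most $1$. Its points are called \emph{sites}. A matrix is \emph{placed} if each of its rows and columns is assigned a site. In a sum or product of placed matrices, the sites of matching indices must agree.

A placed matrix is \emph{local} if each nonzero entry has its row and its column at the same site. A \emph{move} is a placed identity matrix. Its coordinate $e$ travels from the site $x^-_e$ of column $e$ to the site $x^+_e$ of row $e$. The \emph{size} of a move is its order, its \emph{reach} is $\max_e d(x^-_e,x^+_e)$, and its \emph{length} is $\sum_e d(x^-_e,x^+_e)$.

A subspace is \emph{local} if it is spanned by vectors that are each supported at one site. Local matrices map local subspaces to local subspaces. A placed matrix $N$ has \emph{width} at most $u$ if its column space and its row space each lie in a local subspace of dimension at most $u$. Choosing orthonormal bases of these subspaces, site by site, gives
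\begin{equation}\label{eq:narrow}
N=PN_0Q,
\end{equation}
where $P$ and $Q$ are local contractions, $N_0$ has at most $u$ rows and columns, and $\|N_0\|\leq\|N\|$.

\begin{defn}
Let $r>0$ and $K\geq 1$. An \emph{$(r,w,\rho,K)$-scheme} is an identity of placed matrices
\begin{equation}\label{eq:scheme}
\Pi=K\cdot A(\Gamma+\Gamma N\Gamma)B
\end{equation}
in which, for some $\nu\geq1$,
\begin{itemize}
\item $\Pi$ is a move of size $\nu$, and each of its coordinates travels distance exactly $1$;
\item $\Gamma$ is a move of size at most $w\nu$ and reach at most $r$;
\item $A$ and $B$ are local contractions;
\item $N$ has width at most $\rho\nu$, and $\|N\|\leq K$.
\end{itemize}
\end{defn}

The right side of (\ref{eq:scheme}) will cost $O(wr+\rho)$ in transport per coordinate, and $K$ will determine the amplitude. Expressions of this form can be nested.

\begin{lem}[Substitution]\label{lem:sub}
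Suppose $\Pi=K\cdot A(T+TNT)B$, where $A,B$ are local contractions, $\|N\|\leq K$ and $K\geq1$. Suppose also that
$$T=A'(\Gamma'+\Gamma'N'\Gamma')B',$$
where $\Gamma'$ is a move, $A',B'$ are local, and $\|A'\|,\|B'\|,\|N'\|\leq\Lambda$ for some $\Lambda\geq2$. Then
$$\Pi=\Lambda^6K\cdot A''(\Gamma'+\Gamma'N''\Gamma')B''$$
with local contractions $A'',B''$ and $\|N''\|\leq\Lambda^6K$. The width of $N''$ is at most the sum of the widths of $N$ and $N'$.
\end{lem}

\begin{proof}
Take $A''=\Lambda^{-3}AA'$, $B''=\Lambda^{-3}B'B$ and
$$N''=N'+(\Id+N'\Gamma')\,B'NA'\,(\Id+\Gamma'N').$$
The identity follows by expanding, and $\|N''\|\leq\Lambda+(1+\Lambda)^2\Lambda^2K\leq\Lambda^6K$. The column space of $N''$ lies in the sum of those of $N'$ and $B'N$. Its row space lies in the sum of those of $N'$ and $NA'$. Since $A'$ and $B'$ are local, the width bound follows.
\end{proof}

\subsubsection*{The two operations}

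\begin{lem}[Shortening]\label{lem:short}
Let $q\geq2$ be an integer. If there is an $(r,w,\rho,K)$-scheme, then there is an
$$\left(r/3,\ \ 2qw,\ \ \rho+2w/q,\ \ (2q)^6K\right)\text{-scheme}.$$
\end{lem}

\begin{proof}
Let $E$ be the set of coordinates of $\Gamma$, and let $\Omega=\{0,\dots,q-1\}^E$. Form a weighted graph on $X\times\Omega$ with two kinds of edges. A \emph{sheet edge} joins $(x,\omega)$ to $(y,\omega)$ and has length $d(x,y)$. For $e\in E$, an \emph{$e$-edge} joins $(x_e^-,\omega)$ to $(x_e^+,\omega')$ whenever $\omega$ and $\omega'$ differ at position $e$ and nowhere else. It has length $r/3$. Let $d'$ be the shortest path metric, truncated at $1$.

We claim that each sheet $X\times\{\omega\}$ is isometric to $X$. Consider a walk from $(x,\omega)$ to $(y,\omega)$, where $x\neq y$. Position $e$ of $\omega$ returns to its initial value, so the number of steps along $e$-edges is not $1$. Project the walk to a multigraph on $X$, sending all $e$-edges to a single edge between $x_e^-$ and $x_e^+$, labeled $e$. The edges traversed an odd number of times form a subgraph whose only vertices of odd degree are $x$ and $y$. This subgraph contains a path from $x$ to $y$. The walk paid for each sheet edge of the path at least once. It traversed each labeled edge $e$ of the path at least three times, paying at least $r\geq d(x_e^-,x_e^+)$. By the triangle inequality, the walk has length at least $d(x,y)$. This proves the claim.

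Put a copy of the scheme on each sheet and take the direct sum. This is an $(r,w,\rho,K)$-scheme with $\nu'=|\Omega|\nu$. The coordinates $(e,\omega)$ of its move fall into \emph{fibers} of size $q$, obtained by fixing $e$ and all positions of $\omega$ other than $e$. There are at most $w\nu'/q$ fibers. Index the coordinates of a fiber by $0,\dots,q-1$. Whenever $z\neq z'$, the sites of column $z$ and row $z'$ are within distance $r/3$.

Let $\one\in\R^q$ be the all-ones vector and $\delta\in\R^q$ the indicator of $0$. Put $C=\Id-\one\one^T$ and $V=[\delta,\one-\delta]$. On one fiber the move equals
$$\Id=C+V\begin{pmatrix}1&1\\1&1\end{pmatrix}V^T=[\Id,0]\,(S+SN_1S)\,[\Id;0],$$
where
$$S=\begin{pmatrix}C&V\\V^T&0\end{pmatrix},\qquad N_1=0\oplus\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Place the two new columns of $S$ at the sites of row $0$ and column $0$, in this order. Place the two new rows at the sites of column $0$ and row $0$, in this order. Since $C$ has zero diagonal, every nonzero entry of $S$ joins sites within distance $r/3$.

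The matrix $S$ has $q(q+1)$ nonzero entries. All are $\pm1$, and at most $q$ lie in any row or column. Hence $S=\beta\Gamma'\alpha$, where the move $\Gamma'$ has one coordinate for each nonzero entry, $\alpha$ copies each input to the entries in its column, and $\beta$ forms the signed row sums. The matrices $\alpha,\beta$ are local and have norm at most $\sqrt q$. So on the fiber the old move is $A'(\Gamma'+\Gamma'N'\Gamma')B'$, with
$$A'=[\Id,0]\beta,\qquad B'=\alpha[\Id;0],\qquad N'=\alpha N_1\beta .$$
Here $N'$ has width at most $2$ and norm at most $2q$. Take the direct sum over the fibers, and apply Lemma~\ref{lem:sub} with $\Lambda=2q$. The size of the move has grown by a factor of $q+1\leq2q$.
\end{proof}

Shortening alone is too expensive to repeat. Keeping $\rho$ small requires $q>w$, so $w$ would be squared in every round. The next lemma resets $w$.

\begin{lem}[Thinning]\label{lem:thin}
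Let $h,k\geq2$ be integers. If there is an $(r,w,\rho,K)$-scheme with $w\leq2hk$ and $\rho\leq1$, then there is an
$$\left(r,\ \ 2h+4,\ \ \rho+2/h,\ \ (2k^2)^6K\right)\text{-scheme}.$$
\end{lem}

\begin{proof}
Write $N=PN_0Q$ as in (\ref{eq:narrow}), padding with zeros so that $N_0$ has order $\nu$. Put
$$b=[A;Q],\qquad c=[B,P],\qquad T=b\,\Gamma c .$$
The matrices $b,c$ are local and have norm at most $\sqrt2$. The matrix $T$ has order $s=2\nu$, and (\ref{eq:scheme}) becomes
\begin{equation}\label{eq:viaT}
\Pi=K\cdot[\Id,0]\,\bigl(T+T(0\oplus N_0)T\bigr)\,[\Id;0].
\end{equation}
Let $I$ index the columns of $T$, let $O$ index its rows, and let $E$ index the coordinates of $\Gamma$. We may assume $|E|=hks$, by adding stationary coordinates to $\Gamma$, zero columns to $b$ and zero rows to $c$.

Regard $b$ and $c$ as operators on $\R^\Sigma$, where $\Sigma=I\sqcup E\sqcup O$. Thus $c$ maps $\R^I$ into $\R^E$, $b$ maps $\R^E$ into $\R^O$, and both vanish on the other summands. Then $bc=T$ and $cb=0$. For an operator $a$ on $\R^\Sigma$, let $\hat a=\sum_{j=1}^k a^{(j)}$, where $a^{(j)}$ applies $a$ to the $j$'th factor of $(\R^\Sigma)^{\otimes k}$. Operators on different factors commute, so
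\begin{equation}\label{eq:comm}
\hat T=\hat b\hat c-\hat c\hat b .
\end{equation}

The basis vectors of the tensor power are words in $\Sigma^k$. Let $W_\emptyset=E^k$. Let $W_I$ be the set of words with one letter from $I$ and all others from $E$, and define $W_O$ likewise. Let $W_{IO}$ be the set of words with one letter from $I$, one from $O$, and all others from $E$. Restricted to $W_I$, the two products in (\ref{eq:comm}) follow the routes
$$W_I\xrightarrow{\ \hat c\ }W_\emptyset\xrightarrow{\ \hat b\ }W_O\qquad\text{and}\qquad W_I\xrightarrow{\ \hat b\ }W_{IO}\xrightarrow{\ \hat c\ }W_O .$$
The map $\hat T$ from $W_I$ to $W_O$ is a direct sum of $\mu=k|E|^{k-1}$ copies of $T$. A copy is specified by the position $j$ of the special letter and by the other $k-1$ letters. With $\nu'=\mu\nu$, we have
\begin{equation}\label{eq:sizes}
|W_I|=|W_O|=2\nu',\qquad |W_\emptyset|=2h\nu',\qquad |W_{IO}|=k(k-1)s^2|E|^{k-2}\leq\frac{2\nu'}h .
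\end{equation}

The new space of sites is $X^k$, with the metric $\max_j d(x_j,y_j)$. We give each word two sites, $x^-$ and $x^+$, letter by letter. A letter from $I$ or $O$ contributes its own site to both. A letter $e\in E$ contributes $x_e^-$ to the first and $x_e^+$ to the second. Because the metric is a maximum, the two sites of a word are within distance $r$, however large $k$ is. The operator $\hat c$ is local when words are placed at $x^-$, and $\hat b$ is local when they are placed at $x^+$.

Place the columns of $\hat T$ at $x^-$ and its rows at $x^+$. The direct sum of $\mu$ copies of (\ref{eq:viaT}) is then an identity of placed matrices, with $\hat T$ in the role of $T$. Its left side is a move of size $\nu'$. Each coordinate of this move travels distance $1$, since it does so in position $j$. The direct sum of the copies of $0\oplus N_0$ has at most $\rho\nu'$ nonzero rows and columns, and so has width at most $\rho\nu'$.

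Let $\Gamma'$ be the move from $x^-$ to $x^+$ on $W_\emptyset\sqcup W_I\sqcup W_O$. By (\ref{eq:sizes}) its size is $(2h+4)\nu'$. In these three blocks, (\ref{eq:comm}) reads $\hat T=A'(\Gamma'+\Gamma'N'\Gamma')B'$, where
$$A'=[\hat b,0,\Id],\qquad B'=[\hat c;\Id;0],\qquad N'=\begin{pmatrix}0&0&0\\0&0&0\\0&-\hat c\hat b&0\end{pmatrix}.$$
The matrices $A'$ and $B'$ are local. The rows of $N'$ are placed at $x^-$, so its column space lies in the local subspace $\hat c(\R^{W_{IO}})$. Its columns are placed at $x^+$, so its row space lies in the local subspace $\hat b^T(\R^{W_{IO}})$. By (\ref{eq:sizes}), the width of $N'$ is at most $2\nu'/h$. Finally $\|\hat b\|,\|\hat c\|\leq\sqrt2\,k$, so Lemma~\ref{lem:sub} applies with $\Lambda=2k^2$.
\end{proof}

\subsubsection*{Iteration}

\begin{lem}\label{lem:iter}
For every integer $J\geq3$ there are a move $\Pi$ of some size $\nu$, all of whose coordinates travel distance $1$, and a number $\eta$ with $2^{-(19J)^2}\leq\eta\leq1/2$, such that $\eta\Pi$ is a product of local contractions and of moves with total length at most $17\cdot2^{-J}\nu$.
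\end{lem}

\begin{proof}
One coordinate traveling between two sites gives a $(1,1,0,1)$-scheme. Put $h=3^J$. A \emph{round} consists of shortening with $q=4h^2$, followed by thinning with $k=16h^2$.

Suppose $w\leq4h$ before a round. Then $w\leq32h^3=2hk$ after shortening, and $w=2h+4\leq4h$ after thinning. The round divides $r$ by $3$, adds at most $4/h$ to $\rho$, and multiplies $K$ by $(8h^2)^6(512h^4)^6=(4h)^{36}$. We perform $2J$ rounds. Throughout, $\rho\leq8J/h\leq1$, as thinning requires. At the end,
$$r=3^{-2J},\qquad w\leq4\cdot3^J,\qquad\rho\leq8J\cdot3^{-J},\qquad\log K=72J(2+J\log3)\leq163J^2 .$$

Write $\Gamma+\Gamma N\Gamma=[\Id,\Id]\,(\Id\oplus\Gamma)\,(\Id\oplus N)\,[\Id;\Id]\,\Gamma$, and factor $N$ as in (\ref{eq:narrow}). To apply $N_0$, move its inputs to a single site, apply it there as a local matrix, and move its outputs to their places. These two moves have total length at most $2\rho\nu$, because the diameter is at most $1$. Altogether the moves have length at most
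$$(2wr+2\rho)\nu\leq(8+16J)3^{-J}\nu\leq17\cdot2^{-J}\nu .$$
All local factors are contractions, except for two of norm $\sqrt2$ and one of norm at most $K$. Rescaling these gives the lemma with $\eta=1/(2K^2)$.
\end{proof}

\subsubsection*{From contractions to exact rotations}

A \emph{circuit} is a sequence of planar rotations on a finite set of coordinates, each of which has a site. The \emph{length} of a rotation is the distance between the sites of its two coordinates. The length of a circuit is the sum over its rotations.

\begin{lem}\label{lem:exact}
Let $0<\eps<1$, $\theta=\arctan\eps$ and $J=\lfloor\frac1{19}\sqrt{\log\eps^{-1}}\rfloor$. For some $\nu\geq1$ there is a circuit of length at most $102\cdot2^{-J}\nu$, with $\nu$ disjoint pairs of coordinates $(\mathbf a_i,\mathbf b_i)$ at distance $1$, whose product rotates every such pair by $\theta$ and fixes all other coordinates.
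\end{lem}

\begin{proof}
If $J<3$, a single rotation suffices. Otherwise take the product from Lemma~\ref{lem:iter}, and note that $\eps\leq\eta$. Use a separate set of coordinates for its input, for each intermediate vector, and for its output. Implement a move by one rotation through $\pi/2$ per coordinate. Implement a local contraction $Z$, on the union of its input and output coordinates, by the dilation \cite{Hal}
$$\begin{pmatrix}\sqrt{\Id-Z^TZ}&-Z^T\\ Z&\sqrt{\Id-ZZ^T}\end{pmatrix}.$$
This matrix is orthogonal and local. Its block at each site has determinant $1$, as one sees by shrinking $Z$ continuously to $0$. It is therefore a product of rotations of length zero.

We obtain a circuit $U$ of length at most $17\cdot2^{-J}\nu$. Identify coordinates with unit vectors, and call the inputs $\mathbf a'_i$ and the outputs $\mathbf b_i$. Then $\langle\mathbf b_i,U\mathbf a'_j\rangle=\eta\,\delta_{ij}$. With $\phi=\arcsin\eta\leq\pi/6$, this means that
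$$U\mathbf a'_i=\sin\phi\cdot\mathbf b_i+\cos\phi\cdot\mathbf c_i,$$
where the vectors $\mathbf c_i$ are orthonormal and orthogonal to all the $\mathbf b_j$. We remove the unwanted $\mathbf c_i$ using Euler angles about nonorthogonal axes, as in \cite{Dav}.

Add a new coordinate $\mathbf a_i$ at the site of $\mathbf a'_i$. Let $R(\psi)$ be the circuit that applies $U^{-1}$, rotates every pair $(\mathbf a_i,\mathbf a_i')$ by $\psi$, and applies $U$. Let $\bar R(\psi)$ be its conjugate by the diagonal matrix that negates all the $\mathbf b_i$. This conjugation only changes the signs of some angles, so $\bar R(\psi)$ is a circuit of the same length. Both matrices act in the same way on each of the spaces $\operatorname{span}(\mathbf a_i,\mathbf b_i,\mathbf c_i)$, and they fix the orthogonal complement of these spaces. Dropping the index $i$, they are rotations about the axes
$$\mathbf u=\cos\phi\cdot\mathbf b-\sin\phi\cdot\mathbf c\qquad\text{and}\qquad\bar{\mathbf u}=\cos\phi\cdot\mathbf b+\sin\phi\cdot\mathbf c ,$$
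which make an angle of $2\phi$.

Let $g$ be the desired rotation of the plane $(\mathbf a,\mathbf b)$. The angle between $\mathbf u$ and $g\mathbf u$ is at most $\theta\leq\eta\leq4\phi$. As $\psi$ goes from $0$ to $\pi$, the angle between $\mathbf u$ and $\bar R(\psi)\mathbf u$ goes continuously from $0$ to $4\phi$. Choose $\psi_2$ at which the two angles agree, and then $\psi_1$ with $R(\psi_1)\bar R(\psi_2)\mathbf u=g\mathbf u$. An element of $SO(3)$ that fixes $\mathbf u$ is a rotation about $\mathbf u$. Therefore $g=R(\psi_1)\bar R(\psi_2)R(\psi_3)$ for some $\psi_3$. The length of this circuit is six times that of $U$.
\end{proof}

\subsubsection*{The graph and the matrix}

Fix the circuit of Lemma~\ref{lem:exact}, and let $X$ be its space of sites. Let $L=2^t$ and $\ell=t^3$, with $t\to\infty$. In the rest of the proof, constants in $O(\cdot)$ may depend on $\eps$.

Create $L$ \emph{data vertices} for each $\mathbf a_i$ and each $\mathbf b_i$, and one vertex for each other coordinate of the circuit. Each vertex belongs to the site of its coordinate. Add $2|X|$ spare vertices to every site, and arrange the vertices of each site in a balanced binary tree. Each tree has diameter $O(t)$ and at least $|X|$ leaves. For every two sites $x\neq y$, join their trees by a new path with $\lceil\ell\, d(x,y)\rceil$ edges, using distinct leaves as endpoints. A path that passes from tree to tree must traverse whole connecting paths. So by the triangle inequality, vertices $i,j$ in the trees of $x,y$ satisfy
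\begin{equation}\label{eq:dist}
\ell\, d(x,y)\leq d_G(i,j)\leq\ell\, d(x,y)+O(t).
\end{equation}

Let $Y$ be the set of non-data vertices created so far, so that $|Y|=O(\ell)$. Attach to an unused leaf a path of $2\ell+|Y|$ new vertices. For $i\leq\ell$, pair the $i$'th vertex of this path with the $(i+\ell)$'th. Pair its last $|Y|$ vertices with those of $Y$. Each of these \emph{leftover pairs} is at distance between $\ell$ and $O(\ell)$. This completes $G$. It has maximum degree three and $n=2\nu L+O(\ell)$ vertices.

On the data vertices of $\mathbf a_i$ and $\mathbf b_i$, let $F$ be the Fourier block with $H$ of order $L$. On each leftover pair, let $F$ be the Fourier block with $H$ of order $1$. Then $F$ is orthogonal and skew-symmetric, it is $\ell$-far by (\ref{eq:dist}), and $\Phi(F)=2\nu L\log L=(1-o(1))n\log n$. This proves (i).

A rotation of two vertices at distance $D$ takes at most $2D-1$ rotations on $G$: bring the two values together by rotations through $\pi/2$, rotate, and send them back. On a large block, $\Mo$ equals
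$$\begin{pmatrix}\Id&0\\0&H\end{pmatrix}\begin{pmatrix}\cos\theta\cdot\Id&\sin\theta\cdot\Id\\-\sin\theta\cdot\Id&\cos\theta\cdot\Id\end{pmatrix}\begin{pmatrix}\Id&0\\0&H\end{pmatrix}.$$
For $t\geq2$, the fast transform computes $H$ with at most $Lt$ rotations. (Each butterfly is a rotation and a sign change, and the $L/2$ sign changes of a layer pair up into rotations through $\pi$.) These rotations stay within one tree, so the outer factors cost $O(Lt^2)$ in all.

For the middle factors we run the circuit of Lemma~\ref{lem:exact} $L$ times, once for each copy of the pairs $(\mathbf a_i,\mathbf b_i)$. The runs can share the remaining coordinates, because each run restores them. Finally we rotate the leftover pairs directly, at a cost of $O(\ell^2)$. By (\ref{eq:dist}), the number of rotations is at most
$$L\cdot2\ell\cdot102\cdot2^{-J}\nu+O(Lt^2+\ell^2)\leq\left(102\cdot2^{-J}+o(1)\right)n\ell .$$
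Since $J>\frac1{19}\sqrt{\log\eps^{-1}}-1$, this proves (ii) for all large $t$. \qed

\section{The Unrestricted Case: Two Open Problems}

Theorem~\ref{mainthm} does not refute the conjecture of \cite{AY}, and it gives no new bound on the complete graph. Our algorithm saves on transport, and it pays in full for the Fourier transforms inside the trees. The first problem is whether a similar saving is possible when the long wires are replaced by Fourier computations. The difficulty lies in Lemma~\ref{lem:thin}. There, $k$ simultaneous moves cost as much as the longest of them, whereas the entropies per coordinate of $k$ simultaneous transforms add up.

The special geometry is needed. On the hypercube, $\Id+\eps F$ requires $n\ell/2$ rotations for every $\ell$-far $F$ and every $\eps>0$, regardless of conditioning. To see this, consider for each half-cube the submatrix with rows in it and columns outside it. A rotation raises the sum of the ranks of these submatrices by at most $2$, and a constant gate does not change it. The rank of a contraction is at least its squared Frobenius norm, so at the target the sum is at least $\sum_{i,j}d_G(i,j)F_{i,j}^2\geq n\ell$.

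The second problem is to find the best factor $\gamma(\eps)$ such that $\Mo$ needs $\gamma(\eps)n\ell$ rotations in the orthogonal model, for all graphs and all $\ell$-far skew-symmetric $F$. We have shown that
$$\Omega(\sqrt\eps)\leq\gamma(\eps)\leq256\cdot2^{-\frac1{19}\sqrt{\log\eps^{-1}}}.$$
The upper bound decays more slowly than any power of $\eps$. So a distance argument might still improve the bound of \cite{Ail26} to $\eps^{o(1)}n\log n$.

\appendix

\section{The Square Root Bound Holds on Every Graph}\label{sec:sqrt}

We prove Claim~\ref{theclaim}(d). The phase deformation, the score $D(t)$ and the plan of the proof are taken from \cite{Ail26}. We replace the locality estimate of that paper by the assumption that $F$ is $\ell$-far, and we use a slightly weaker bound on the negative part of the score.

Let $\iota=\sqrt{-1}$ and $S=-\iota F$. Then $S$ is Hermitian, $S^2=\Id$ and $\tr S=0$. Suppose $\Mo$ is a product of $m$ rotations on $G$. After each rotation, multiply its two coordinates by $e^{\iota t}$, and call the resulting unitary matrix $M_t$. Put
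$$Y_t=\frac{M_t-M_t^*}{2\iota},\qquad D(t)=\tr(S\sgn Y_t).$$
We have $Y_0=\sin\theta\cdot S$. Also $Y_{-t}=-\overline{Y_t}$ and $\overline S=-S$, so $D$ is even. We need three further facts.

First, $D$ has no frequencies of absolute value less than $\ell$. Indeed, for any integer $p$, entry $(i,j)$ of $M_t^p$ contains only frequencies of absolute value at least $d_G(i,j)$. So the assertion holds for $\tr(SM_t^p)$. It passes to $D$ because $\sgn\sin\varphi$ is the bounded pointwise limit of its Fej\'er means.

Second, the trace norm of $Y_t-Y_0$ is at most $2m|t|$, as one sees by inserting the phases one at a time. Since $\tr(SY_t)\leq\tr(Y_t\sgn Y_t)$, we get
\begin{equation}\label{eq:near}
\sin\theta\,(n-D(t))=\tr\bigl((S-\sgn Y_t)Y_0\bigr)\leq\tr\bigl((S-\sgn Y_t)(Y_0-Y_t)\bigr)\leq4m|t| .
\end{equation}

Third,
\begin{equation}\label{eq:neg}
D(t)\geq-\eps n-3m|t| .
\end{equation}
To prove this, let $t\geq0$ and $W_t=M_0^{-1}M_t$. The matrix $-\iota W_t^{-1}\dot W_t$ is a sum of $m$ orthogonal projections of rank two. An analytic family of unitary matrices has analytic eigenvalues and eigenprojections \cite[Theorem II.1.10]{Kato}. Hence the eigenphases of $W_t$, started at $0$, are nondecreasing and sum to $2mt$. Let $\mathcal L$ be the span of the eigenvectors with phase in $[0,\pi/2]$. Its codimension is at most $4mt/\pi$.

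For a unit vector $v\in\mathcal L$, put $y=\operatorname{Im}(v^*W_tv)\geq0$. Then $\|W_tv-v\|^2\leq2y$, because $1-\cos\varphi\leq\sin\varphi$ on $[0,\pi/2]$. Therefore
$$v^*Y_tv=y\cos\theta+\sin\theta\operatorname{Re}(v^*SW_tv)\geq y\cos\theta+\sin\theta\,\bigl(v^*Sv-\sqrt{2y}\bigr).$$
If $v^*Y_tv\leq0$, it follows that $v^*Sv\leq\sqrt{2y}-y/\eps\leq\eps/2$. So whenever $P$ is the orthogonal projection onto a subspace on which $Y_t$ is nonpositive, $\tr(SP)\leq\eps n/2+4mt/\pi$. The matrix $\Id-\sgn Y_t$ is a sum of two such projections, and (\ref{eq:neg}) follows.

Let $\mathcal J(t)$ be the Jackson kernel, that is, the multiple of $(\sin(ut/2)/\sin(t/2))^4$ with $u=\lceil\ell/2\rceil$ whose integral over $[-\pi,\pi]$ is $1$. It is a nonnegative trigonometric polynomial of degree less than $\ell$. It satisfies $\mathcal J(t)=\Omega(\ell)$ for $|t|\leq1/\ell$, and $\int|t|\mathcal J(t)\,dt=O(1/\ell)$. By the first fact, $\int\mathcal JD=0$.

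The function $D(t)+\eps n+3m|t|$ is nonnegative by (\ref{eq:neg}). By (\ref{eq:near}), it is at least $n/2$ when $|t|\leq n\sin\theta/(8m)$. Integrate it against $\mathcal J$, divide by $n$, and write $\xi=m/(n\ell)$. This gives
$$\min\{1,\eps/\xi\}=O(\eps+\xi).$$
Appending $n$ constant gates to the algorithm and applying Claim~\ref{theclaim}(b) shows that $\eps=O(\xi)$. Hence $\xi=\Omega(\sqrt\eps)$. \qed

\end{document}
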